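# How large can the latent dimension be? Sharp thresholds for graph matching without edge correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the largest latent dimension at which conditionally independent Random Dot Product Graphs can be matched, for a class of isotropic latent distributions. Consider $m$ dense graphs on $n$ vertices, with heterogeneity correlation $\rho$ and latent dimension $d\gg\log n$. There is an all-or-nothing transition at $d=mn\rho$. Below this dimension, every vertex can be matched without seeds. Above it, only a vanishing fraction of the unseeded vertices can be matched, even if all but $\omega(1)$ vertices are seeds. Given $s\gg\log n$ seeds and $u=n-s$ unseeded vertices, we also give a cubic-time algorithm that matches perfectly up to $d=(ms+u)\rho$. This second threshold is sharp when the graphs share only $o(n)$ of their unseeded vertices. In both cases, perfect matching continues into a range where no single graph reveals the latent geometry.

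## 1 Introduction

Networks measured on the same entities often have independent edges and resemble each other only through the attributes of their vertices. Qi, Andersson, Viechnicki and Lyzinski [1] showed that this resemblance can suffice for perfect matching. Their `OmniMatch` algorithm aligns $s^\alpha$ unseeded vertices across Random Dot Product Graphs (RDPGs) of fixed dimension $d$, for $\alpha<\min(2,d/4)$. The exponent improves with $d$, but their simulated accuracy first rises with $d$ and then falls. Their constants also deteriorate, which they suspect is partly due to the proof. This suggests a question: *at what dimension does matching become impossible, and can more seeds or more graphs postpone it?*

The closest results concern models with noise on the latent points. Matching noisy point clouds from their Gram matrices is studied in [4], [5], [6], and [6] finds the sharp two-view threshold for almost exact recovery when $d\asymp\sqrt{n\log n}$. The benefit of additional views is studied in [3], [6], [7]. For two random geometric graphs with correlated points and thresholded inner products, [8] gives efficient algorithms and locates the information threshold up to a constant factor. In these geometric models, each view is a function of its own point cloud. In an RDPG the noise is on the edges, and it can hide the point cloud altogether. For one graph with a fixed smooth kernel, this happens at $d\asymp\sqrt n$ [9].

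We show that matching becomes impossible exactly when the geometry is hidden from the *correctly aligned sum* of the graphs, even though forming that sum requires the matching. To our knowledge, this is the first sharp matching threshold for RDPGs of growing dimension. Unlike the thresholds for dense edge-correlated graphs [2], [3], it contains no logarithm.

Sections 1.1 and 1.2 describe the model and the problem. Section 2 presents the algorithm `GlueMatch` and the main theorems. Section 3 gives examples, and Section 4 discusses what remains open. Proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The parameters $m\ge2$ and $p,\epsilon\in(0,1)$ are fixed, and the other model parameters may vary with $n$. Positive constants $c,C$ depend only on fixed parameters. "Whp" means with probability tending to one. For random matrices, $o(\cdot)$ refers to the spectral norm, in probability.

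### 1.1 Random graph model

**Assumption 1.** A vector $x\sim F$ in $\mathbb R^d$ satisfies $\|x\|^2=d$, and $\mathbb Ee^{\langle a,x\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb R^d$.

Examples are the uniform distributions on the sphere of radius $\sqrt d$ and on $\{\pm1\}^d$. The assumption forces $\mathbb Ex=0$ and $\mathbb Exx^T=I$.

**Definition 1.** For $k\in[m]$, graph $k$ has vertex set $\mathcal V_k=\mathcal S\cup\mathcal U\cup\mathcal P_k$, of size $n=s+u$. It consists of $s$ seeds, $u_0$ shared unseeded vertices, and $u-u_0$ vertices private to graph $k$. The vertices of $\mathcal V=\bigcup_k\mathcal V_k$ receive i.i.d. vectors $x_v\sim F$, which form the rows of $X$. Given $X$, all edges of all adjacency matrices $A^{(k)}$ are independent, with probabilities
$$P_{vw}=p+q\langle x_v,x_w\rangle/d,\qquad 0<q\le\min(p,1-p).$$
We speak of *full overlap* when $u_0=u$.

Under full overlap, this is the joint RDPG of [1] with latent positions $(\sqrt p,\sqrt{q/d}\,x_v)\in\mathbb R^{d+1}$. The population version of the heterogeneity correlation of [10] is
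$$\rho=\frac{\operatorname{Var}P_{vw}}{p(1-p)}=\frac{q^2}{d\,p(1-p)}.$$
Put $\gamma=\sqrt{\rho/d}$, and note that $\gamma d\le1$. For distinct $v,w\in\mathcal V_k$, write
$$\bar A^{(k)}_{vw}=\frac{A^{(k)}_{vw}-p}{\sqrt{p(1-p)}}=\gamma\langle x_v,x_w\rangle+z^{(k)}_{vw}.\tag{1}$$
All other entries of the $\mathcal V\times\mathcal V$ matrix $\bar A^{(k)}$ are zero. Given $X$, the variables $z^{(k)}_{vw}$ are independent, centered and bounded by $C$.

### 1.2 Alignment and matching

We observe graph $k$ after relabeling by a bijection $\sigma_k:\mathcal V_k\to[n]$. The $\sigma_k$ give the seeds the same labels $1,\dots,s$, and are otherwise independent and uniform. An estimator sees all $m$ graphs and knows $p,q,d$.

The estimator is *perfect* if it identifies exactly which labels belong to the same vertex. Its *accuracy* is the expected fraction of $v\in\mathcal U$ for which it sends $\sigma_1(v)$ to $\sigma_2(v)$. By symmetry, bounds on accuracy apply to any pair of graphs.

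The estimator can lower $\gamma$ to any desired value by replacing each edge indicator, independently with a suitable probability, by a fresh Bernoulli($p$) variable. We call this *dilution*.

## 2 GlueMatch

`OmniMatch` starts by jointly embedding the subgraphs induced by the seeds. Its alternative in [1], `ProcMatch`, starts by embedding each graph separately. We instead embed one object: the $m$ graphs glued along their seeds.

**Definition 2 (Glued matrix).** Fix $\beta>1$. Let $S\subset\mathcal S\cup\mathcal U$ have size $s'$, and let each $U_k\subset\mathcal V_k\setminus S$ have size $u'$. Use $N=s'+mu'$ indices: one for each $v\in S$, and one for each pair $(v,k)$ with $v\in U_k$. Let $E_k:\mathbb R^{\mathcal V}\to\mathbb R^N$ send the basis vector $e_v$ to $e_v$ if $v\in S$, to $e_{(v,k)}$ if $v\in U_k$, and to $0$ otherwise. With $\nu=ms'+u'$ and $\tau=(\beta\nu)^{-1/2}$, set
$$H=\tau\sum_kE_k\bar A^{(k)}E_k^T-D,\qquad D=\tau^2(s'+u'-1)\sum_kE_kE_k^T.$$

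The diagonal matrix $D$ compensates for the greater noise in the glued rows. This correction is borrowed from the Bethe Hessian [13] and from spectral methods for inhomogeneous spiked matrices [14], [15].

Let $\eta=(1-\beta^{-1/2})^2/(4m^2)$. Let $f$ equal $0$ below $1+\eta/3$, equal $1$ above $1+2\eta/3$, and be linear in between. `GlueMatch` takes $\beta^2=1+\epsilon/2$ and $K=\lceil3+3/\epsilon\rceil$, and has five steps.

**i.** Reserve a set $\mathcal L$ of $\ell=\lceil s/K\rceil$ seeds as *landmarks*. Cover the unseeded labels by $K$ blocks, each of size $\lceil u/K\rceil$. Put $s'=s-\ell$ and $u'=u-\lceil u/K\rceil$, and dilute so that $\gamma^2\nu=\beta^2$. Run steps ii–v for each of the $K^2$ ordered pairs of blocks.

**ii.** Hold out the landmarks from all graphs, the first block from graph 1, and the second block from every other graph. Form $H$ on the remaining vertices, with $S=\mathcal S\setminus\mathcal L$. Factor $f(H)=VV^T$ with $V$ of full column rank.

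**iii.** Embed each vertex $v$ held out from graph $k$ as $y_v^{(k)}=V^TE_k\bar A^{(k)}e_v$.

**iv.** For unseeded $v$ held out from graph 1 and unseeded $w$ held out from graph $k\ge2$, compute
$$\operatorname{score}_k(v,w)=\frac1\ell\sum_{a\in\mathcal L}\langle y_v^{(1)},y_a^{(1)}\rangle\langle y_w^{(k)},y_a^{(k)}\rangle.$$

**v.** Match $v$ to $w$ if this score exceeds $\eta^2d/(8m^2)$.

The unknown labelings only permute the indices of $H$, so every step is computable from the data. The cost is that of a bounded number of eigendecompositions and matrix products, namely $O(n^3)$.

**Remark 1.** Step iii is an out-of-sample embedding, as in [1]. Step iv replaces Procrustes alignment and can succeed with far fewer than $d$ seeds.

### 2.1 Theoretical analysis

Both positive results rest on the following lemma, proved in Appendix A.1. Write $Y=[E_1X|\cdots|E_mX]$.

**Lemma 1.** *In Definition 2, let the sets be deterministic, with $s'+u'\ge n/2$ and $\gamma^2\nu=\beta^2$. Suppose $d/\log n\to\infty$. Then whp:*

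*(a) $\|H\|\le C$ and $H\preceq(1+o(1))I+\tau\gamma YY^T$. In particular, $\operatorname{rank}f(H)\le md$.*

*(b) Some $N\times d$ matrix $Q$ with orthonormal columns has squared row norms at most $Cd/n$ and satisfies $Q^THQ\succeq(1+\eta-o(1))I$.*

*(c) There is $\mu\in[\eta/(2m),C]$ such that $\gamma^2X^TE_k^Tf(H)E_kX=\mu I+o(1)$ for every $k$.*

Our main theorem answers the question of the Introduction.

**Theorem 1.** *Suppose Assumption 1 holds and the graphs overlap fully.*

*(i) If $mn\rho\ge(1+\epsilon)d$ and $d/\log n\to\infty$, then some estimator that uses no seeds is perfect whp.*

*(ii) If $mn\rho\le(1-\epsilon)d$, then for any number of seeds $s\le n-2$, every estimator has accuracy at most $C/\log u$.*

The estimator in (i) takes exponential time. It searches for an alignment in which every small set of matches is confirmed by an out-of-sample embedding built from the other matches. With seeds, we also have an efficient method.

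**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) If $(ms+u)\rho\ge(1+\epsilon)d$ and $\min(s,d)/\log n\to\infty$, then `GlueMatch` is perfect whp, whatever the value of $u_0$.*

*(ii) If $(ms+u)\rho\le(1-\epsilon)d$ and $2\le u_0=o(n)$, then for large $n$ every estimator has accuracy at most $C/\log u_0$.*

Thus no method that works for every overlap has a better threshold than `GlueMatch`, regardless of running time. Under full overlap, `GlueMatch` attains the threshold of Theorem 1 when $u=o(n)$.

**Remark 2.** The equation $mn\rho=d$ marks the Baik–Ben Arous–Péché transition [12] of the aligned sum $\sum_k\bar A^{(k)}$. The proofs show that the information available for matching one vertex jumps there from $O(1)$ to order $d$. Identifying a vertex costs order $\log n$, which lies inside this jump. This is why neither $\log n$ nor $s$ appears in the threshold.

**Remark 3.** Theorem 1(i) needs a growth condition on $d$. Steps 2 and 3 of Appendix A.4, run without conditioning and with the trivial bound $c_{vw}\le d$, bound the accuracy by $(mn\rho+1)/\log u$. Seedless matching is therefore impossible if $n\rho=O(d)$ and $d=o(\log n)$.

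## 3 Examples

### 3.1 The critical dimension

Let $p=q=1/2$, so that $\rho=1/d$. The critical dimension is then $\sqrt{mn}$.

Take $m\ge3$ and $d\sim\sqrt{(m-1/2)n}$. All $m$ graphs can be matched perfectly without seeds. If any one graph is discarded, the accuracy of every estimator tends to zero, even when all but $\omega(1)$ vertices are seeded.

### 3.2 What gluing gains

Keep $p=q=1/2$, and let $m=2$ and $s=n/2$. `GlueMatch` is perfect up to $d=\sqrt{3n/2}$.

Now take $d\sim\sqrt{5n/4}$. The bound (7) below, whose proof also covers $m=1$, applies to either graph alone and to the pair of seed subgraphs. It shows that each of these explains only an $O(1/d)$ share of the variance of $\langle x_v,x_w\rangle$. So `GlueMatch` succeeds in a range where the initial embeddings of both `ProcMatch` and `OmniMatch` are asymptotically uninformative about the latent inner products.

### 3.3 Total correlation does not determine matchability

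Experiments in [10] suggest that matchability is governed by total correlation, which here is $\rho$. Blockmodels are a known exception because they contain stochastically identical vertices [11].

Theorem 1 gives exceptions with well-separated latent vectors. Take $m=2$, $p=1/2$ and $\rho=n^{-3/4}$, so that $q=\sqrt{\rho d}/2$. Seedless perfect matching is possible at $d\sim n^{1/5}$, while accuracy tends to zero at $d\sim n^{1/3}$.

In a suitable dimension, perfect matching is possible for $\rho$ as small as $\omega(\log n)/n$. Dense Erdős–Rényi graphs require edge correlation of order $\sqrt{\log n/n}$ [2].

## 4 Discussion

High dimension is a real obstacle to matching without edge correlation. For fixed $p$ and $q$, the critical dimension grows like the square root of the number of graphs. Seeds leave it unchanged, although they extend the range of our efficient algorithm.

Under full overlap, we have no polynomial-time method for $(ms+u)\rho<d<mn\rho$. We conjecture that this range is computationally hard. Theorem 2(ii) proves only that a successful method must rely on a positive fraction of the vertices being both shared and unseeded.

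We have not treated sparse graphs, the window $d\asymp\log n$, or distributions outside Assumption 1, such as the Dirichlet laws simulated in [1]. The results are asymptotic, and the constants in `GlueMatch` were chosen for ease of proof.

## References

[1] T. Qi, V. Andersson, P. Viechnicki, V. Lyzinski, "Asymptotically perfect seeded graph matching without edge correlation (and applications to inference)," arXiv:2506.02825.

[2] Y. Wu, J. Xu, S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Inf. Theory*, 2022.

[3] L. Vassaux, L. Massoulié, "The feasibility of multi-graph alignment: a Bayesian approach," arXiv:2502.17142.

[4] H. Wang, Y. Wu, J. Xu, I. Yolou, "Random graph matching in geometric models: the case of complete graphs," *COLT*, 2022.

[5] X. Niu, T. Schramm, J. Xu, "High-dimensional Procrustes matching via tree counts," arXiv:2607.08538.

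[6] R. Wang, J. Hu, "Matching Gaussian databases with unknown geometry: from database alignment to graph alignment," arXiv:2612.35029.

[7] T. L. H. Wee, K. Y. Yang, Z. Fan, C. Mao, "Geometric planted matchings in high dimensions: the power of multiple views," arXiv:2607.09026.

[8] D. Huang, A. Jiao, S. Li, Z. Li, "Graph matching in random geometric graphs," I and II, arXiv:2610.16675 and arXiv:2612.38487.

[9] C. Mao, Y. Wu, J. Xu, "Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture," arXiv:2602.14998.

[10] D. E. Fishkind, L. Meng, A. Sun, C. E. Priebe, V. Lyzinski, "Alignment strength and correlation for graphs," arXiv:1808.08502.

[11] D. E. Fishkind et al., "The phantom alignment strength conjecture," arXiv:2103.00624.

[12] J. Baik, G. Ben Arous, S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

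[13] A. Saade, F. Krzakala, L. Zdeborová, "Spectral clustering of graphs with the Bethe Hessian," *NeurIPS*, 2014.

[14] A. Pak, J. Ko, F. Krzakala, "Optimal algorithms for the inhomogeneous spiked Wigner model," *NeurIPS*, 2023.

[15] A. S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel, "Matrix concentration inequalities and free probability II," arXiv:2406.11453.

[16] J. Banks, C. Moore, J. Neeman, P. Netrapalli, "Information-theoretic thresholds for community detection in sparse networks," *COLT*, 2016.

[17] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, "Optimality and sub-optimality of PCA I: spiked random matrix models," *Ann. Statist.*, 2018.

[18] T. Brailovskaya, R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, 2024.

[19] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, 1999.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

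## Appendix A: Proofs of main results

Call a random vector $y$ *$b$-subgaussian* if $\mathbb Ee^{\langle a,y\rangle}\le e^{b\|a\|^2/2}$ for all $a$. Besides the Hoeffding, Bernstein, Hanson–Wright and Efron–Stein inequalities, we use four facts.

**(F1)** If $y$ is $1$-subgaussian and $\|B\|<1$, then
$$\mathbb Ee^{\|By\|^2/2}\le\det(I-B^TB)^{-1/2}\le\exp\Big(\frac{\|B\|_F^2}{2(1-\|B\|^2)}\Big).$$
To see this, write $e^{\|By\|^2/2}=\mathbb E_ge^{\langle g,By\rangle}$ with $g$ standard Gaussian, and integrate $y$ first. In particular, a $C$-subgaussian vector of dimension at most $r$ has squared norm at most $C'r$ with probability at least $1-e^{-r}$.

**(F2)** A matrix with $r$ i.i.d. rows from $F$ has norm at most $\sqrt r+C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ [20, Theorem 4.6.1].

**(F3)** If $d=o(n)$ and $M$ is independent of $X$, then $X^TMX=\operatorname{tr}(M)I+o(n)\|M\|$.

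*Proof.* Condition on $M$ and scale it to norm one. For unit vectors $a,b$, put $\alpha=Xa$ and $\alpha'=Xb$. Bernstein's inequality controls $\sum_vM_{vv}(\alpha_v\alpha'_v-\langle a,b\rangle)$.

The off-diagonal part of $\alpha^TM\alpha'$ is the average of $4\sum_{v\in T,w\notin T}M_{vw}\alpha_v\alpha'_w$ over subsets $T\subset\mathcal V$. Apply Jensen's inequality, integrate the rows outside $T$, and use (F1). This bounds its moment generating function by $e^{Ct^2n}$ for $|t|\le1/8$.

Hence a deviation of $\delta n$ has probability at most $Ce^{-c\delta^2n}$ for $\delta\le1$. A union bound over $a,b$ in a $1/4$-net of size at most $9^d$ finishes the proof. ∎

**(F4)** Let $W$ be an $N\times N$ symmetric matrix with zero diagonal, whose entries above the diagonal are independent, centered and bounded by $C/\sqrt N$. Then whp
$$W-\mathbb EW^2\preceq(1+o(1))I.$$
Indeed, by [18, Section 2.3.2], whp the top eigenvalue of $W-\mathbb EW^2$ exceeds that of its free model by at most $O(N^{-1/6}\log N)$. By Lehner's formula [19], the latter equals $\inf_{Z\succ0}\lambda_{\max}(Z^{-1}-\mathbb EW^2+\mathbb E[WZW])$. Taking $Z=I$ gives $1$.

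We also use that $\|W\|$ is bounded whp and has bounded moments of each fixed order [20, Section 4.4].

**Proof road map:** Appendix A.1 shows that $H$ has at least $d$ eigenvalues beyond the noise edge, and that the outlying eigenvectors capture all latent directions equally. Appendix A.2 deduces that the scores of `GlueMatch` approximate latent inner products. Appendix A.3 shows that holding out $j$ vertices gives a test with error $e^{-cjd}$, small enough for a union bound over all alignments. Appendix A.4 proves both impossibility results.

### A.1 Proof of Lemma 1

Here $\tau,\gamma\asymp n^{-1/2}$ and $d\le1/\gamma=O(\sqrt n)$. Also,
$$\tau^2\nu=1/\beta,\qquad\tau\gamma\nu=\sqrt\beta,\qquad\gamma/\tau\ge1.$$
By (F2) and Assumption 1, whp
$$\|X\|^2\le2|\mathcal V|,\qquad\max_{v\ne w}|\langle x_v,x_w\rangle|\le C\sqrt{d\log n}=o(d).\tag{2}$$

**Step 1: making the noise independent of $X$.** Write $A^{(k)}_{vw}=\mathbb 1\{\xi^{(k)}_{vw}\le P_{vw}\}$ with independent uniform variables $\xi^{(k)}_{vw}$. Define $\bar A_0^{(k)}$ as in (1) from the indicators $\mathbb 1\{\xi^{(k)}_{vw}\le p\}$. It is independent of $X$. On $\mathcal V_k\times\mathcal V_k$, put
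$$\Delta=\bar A^{(k)}-\bar A_0^{(k)}-\gamma(XX^T-dI).$$
Given $X$ satisfying (2), this matrix has zero diagonal. Its entries above the diagonal are independent, centered and bounded, with variance at most $C|P_{vw}-p|=o(1)$. Applying (F4) to $\pm L\Delta/\sqrt n$ for arbitrarily large fixed $L$ gives $\Delta=o(\sqrt n)$. Since $\gamma d\le1$,
$$H=H_*+o(1),\qquad H_*=H_0+\tau\gamma YY^T,\qquad H_0=W-D,$$
where $W=\tau\sum_kE_k\bar A_0^{(k)}E_k^T$. We have $D=\mathbb EW^2$, so (F4) gives $H_0\preceq(1+o(1))I$. This proves (a).

**Step 2: the resolvent.** Let $\Sigma_{ij}=\mathbb EW_{ij}^2$, so that $D_{ii}=\sum_j\Sigma_{ij}$. Entrywise,
$$0\le\Sigma\le\tau^2\sum_k(E_k\vec1)(E_k\vec1)^T.$$
The Gram matrix of the vectors $E_k\vec1$ has entries $s'+u'\delta_{kl}$, and its top eigenvalue is $\nu$. Thus $\|\Sigma\|\le1/\beta$.

Let $R=((1+\eta)I-H_0)^{-1}$. Define $R^{(i)}$ in the same way after deleting row and column $i$. Whp all these matrices are positive definite with norm at most $2/\eta$, by interlacing. Let $w_i$ be column $i$ of $W$ without its diagonal entry. Schur's formulas give, for $j\ne i$,
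$$\frac1{R_{ii}}=1+\eta+D_{ii}-w_i^TR^{(i)}w_i,\qquad R_{ij}=R_{ii}(R^{(i)}w_i)_j,$$
$$R_{jj}-R^{(i)}_{jj}=R_{ii}(R^{(i)}w_i)_j^2.$$
The vector $w_i$ is independent of $R^{(i)}$. The Hoeffding and Hanson–Wright inequalities therefore give, uniformly in the indices,
$$R_{ij}=o(1)\quad(i\ne j),\qquad\frac1{R_{ii}}-1=\eta+\sum_j\Sigma_{ij}(1-R_{jj})+o(1).$$

Put $h_i=(1-R_{ii})_+$. Since $1-r\le1/r-1$ for $r>0$, we get $h\le2\eta\vec1+\Sigma h$ entrywise. Hence
$$\sum_ih_i\le\sqrt N\|h\|\le\frac{2\eta N}{1-1/\beta}.$$
Let $E=m^{-1/2}\sum_kE_k$. Using $N\le m\nu$,
$$\operatorname{tr}(E^TRE)=m\sum_{i\in S}R_{ii}+\frac1m\sum_{i\notin S}R_{ii}+o(n)\ge\nu\Big(1-\frac{2m^2\eta}{1-1/\beta}-o(1)\Big).$$
By the choice of $\eta$, it follows that $\tau\gamma\operatorname{tr}(E^TRE)\ge(1+\sqrt\beta)/2-o(1)$. By (F3), the matrix $\Psi=X^TE^TREX$ satisfies $\tau\gamma\Psi\succeq I$ whp.

**Step 3: proof of (b).** Let $Z=REX$. Cauchy–Schwarz gives $YY^T\succeq EXX^TE^T$, so
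$$Z^T(H_*-(1+\eta)I)Z\succeq\tau\gamma\Psi^2-\Psi\succeq0.$$
Since $X^TE^TZ=\Psi\succeq cnI$ and $\|EX\|\le C\sqrt n$, we have $Z^TZ\succeq cnI$.

Given $W$ with $\|R\|\le2/\eta$, each row of $Z$ is $C$-subgaussian. By (F1) and $d\gg\log n$, whp all rows have squared norm at most $Cd$. Take $Q=Z(Z^TZ)^{-1/2}$.

**Step 4: proof of (c).** For a fixed integer $j\ge0$,
$$\operatorname{tr}(E_k^TH_0^jE_l)=\sum_{i\in S}(H_0^j)_{ii}+\sum_{v\in U_k\cap U_l}(H_0^j)_{(v,k),(v,l)}.$$
The first sum does not depend on $k,l$. For the second sum there are two cases.

- If $k\ne l$, we use that the law of $H_0$ is invariant under permuting the indices $(w,l)$, $w\in U_l$. Each term therefore has second moment at most $\mathbb E\|H_0\|^{2j}/u'$, and the sum is $O(\sqrt n)$ in $L^1$.
- If $k=l$, the mean of the sum does not depend on $k$, by symmetry. Resampling the above-diagonal part of one row of $W$ changes $H_0^j$ by a matrix of rank at most $2j$, whose norm is bounded in $L^2$. By Efron–Stein, the variance of the sum is $O(n)$.

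Let $\mathcal A$ be the algebra of matrices $(a\vec1\vec1^T+bI_m)\otimes I_d$. By (F3), each $n^{-1}Y^TH_0^jY$ is within $o(1)$ of $\mathcal A$, and it is bounded whp. Expanding $H_*^j$ expresses $n^{-1}Y^TH_*^jY$ as a polynomial in these matrices. The coefficients are bounded because $\tau\gamma n=O(1)$. Hence $n^{-1}Y^TH^jY$ is also within $o(1)$ of $\mathcal A$.

Uniform polynomial approximation on $[-C,C]$ extends this to $n^{-1}Y^Tf(H)Y$. So all diagonal blocks of $\gamma^2Y^Tf(H)Y$ equal $\mu I+o(1)$, where
$$\mu=\frac{\gamma^2}{md}\operatorname{tr}(Y^Tf(H)Y)\le C.$$
By (b), $H$ has $d$ orthonormal eigenvectors with eigenvalues above $1+2\eta/3$. By (a), each such eigenvector $b$ satisfies $\tau\gamma\|Y^Tb\|^2\ge\eta/2$. Thus $\mu\ge\gamma\eta/(2m\tau)\ge\eta/(2m)$. ∎

### A.2 Proof of Theorem 2(i)

We have $\nu\ge(1-1/K)(ms+u)-m-1$. Before dilution, therefore, $\gamma^2\nu\ge1+2\epsilon/3-o(1)$, so step i is feasible. Also $s'+u'\ge n/2$ for large $n$.

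Condition on the labelings. There are boundedly many pairs of blocks, so it suffices to treat one pair, and Lemma 1 applies to it.

Put $G_k=\gamma V^TE_kX$, so that $G_k^TG_k=\mu I+o(1)$. By (1), each held-out vertex satisfies
$$y_v^{(k)}=G_kx_v+\zeta_v^{(k)}.$$
The noise vectors $\zeta^{(k)}_v$ use disjoint sets of edges, none of which enters $H$. Given $X$ and $V$, they are therefore independent and centered. They are $C$-subgaussian because $\|V\|\le1$, and their dimension is at most $md$. By (F1), whp $\|y_v^{(k)}\|^2\le Cd$ for all held-out vertices.

Now condition on the latent vectors outside $\mathcal L$ and on all edges not touching $\mathcal L$. This fixes $V$, the $G_k$, and the embeddings of the unseeded vertices. The pairs $(y_a^{(1)},y_a^{(k)})$, $a\in\mathcal L$, are then i.i.d. and $C$-subgaussian, with $\mathbb E\,y_a^{(1)}(y_a^{(k)})^T=G_1G_k^T$. Bernstein's inequality gives whp, for all $v,w,k$,
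$$\operatorname{score}_k(v,w)=\langle G_1^Ty_v^{(1)},G_k^Ty_w^{(k)}\rangle+O\big(d\sqrt{\log n/\ell}\big).$$
The inner product on the right equals
$$\langle G_1^TG_1x_v,G_k^TG_kx_w\rangle+\langle G_1^TG_1x_v,G_k^T\zeta_w^{(k)}\rangle+\langle G_1^T\zeta_v^{(1)},G_k^Ty_w^{(k)}\rangle.$$
Each of the last two terms pairs a noise vector with a conditionally independent vector of norm $O(\sqrt d)$. Whp both are $O(\sqrt{d\log n})$ for all $v,w,k$. Since $\ell,d\gg\log n$, uniformly
$$\operatorname{score}_k(v,w)=\mu^2\langle x_v,x_w\rangle+o(d).$$
If $v=w$, this is at least $(\eta^2/(4m^2)-o(1))d$. Otherwise it is $o(d)$ by (2). Step v therefore selects exactly the true pairs. ∎

### A.3 Proof of Theorem 1(i)

Dilute so that $mn\gamma^2=\beta^2:=1+\epsilon$, and define $\eta$ from this $\beta$. Put $\kappa=\eta/(12m)$. Let $\delta>0$ be a small constant, chosen in Step 1.

**The estimator.** Index the vertices by their labels in graph 1. A candidate alignment $\pi$ consists of bijections $\pi_k$ from these labels to the vertices of graph $k$, with $\pi_1=\mathrm{id}$. For $T\subset[n]$, let the columns of $V$ be $d$ leading orthonormal eigenvectors of
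$$\Big(\sum_k\bar A^{(k)}_{\pi_k(v)\pi_k(w)}\Big)_{v,w\notin T},$$
chosen by a fixed measurable rule. Write $V_w\in\mathbb R^d$ for its rows. For $v\in T$, set
$$y_v^{(k)}=\sum_{w\notin T}\bar A^{(k)}_{\pi_k(v)\pi_k(w)}V_w.$$
Call $\pi$ *self-consistent* if
$$\sum_{v\in T'}\langle y_v^{(1)},y_v^{(k)}\rangle\ge\kappa|T'|d\tag{3}$$
for all $k\ge2$ and all $T'\subset T$ with $1\le|T|\le\delta n$ and $|T'|\ge|T|/(3m)$. The estimator returns a self-consistent alignment if one exists. Scoring a candidate by its worst subset also appears in [6], with a different statistic.

We show that whp the truth is the only self-consistent alignment. For the analysis, relabel so that the truth is $\pi_k=\mathrm{id}$ for all $k$.

**Step 1: the true alignment embeds well for every $T$.** Apply Lemma 1 with $S=\mathcal V$ and $U_k=\emptyset$. Then $D$ is a multiple of $I$, and $YY^T=mXX^T$.

Let $Q_T$ be $Q$ with the rows in $T$ set to zero. For $|T|\le\delta n$, we have $\|Q-Q_T\|_F^2\le C\delta d$. So, for small enough $\delta$,
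$$\operatorname{tr}\big(Q_T^T(H-I)Q_T\big)\ge(\eta-o(1)-C\sqrt\delta)d\ge\eta d/2.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the principal submatrix of $H$ on $T^c$. For the true alignment, its leading eigenvectors are the columns of $V$.

Since $0\preceq Q_TQ_T^T\preceq I$ and this matrix has trace at most $d$, the left side above is at most $\sum_{j\le d}(\lambda_j-1)_+$. By Lemma 1(a), this sum is at most $o(d)+m\tau\gamma\|V^TX_{T^c}\|_F^2$. Thus whp, simultaneously for all $T$ with $|T|\le\delta n$, the matrix $G_T=\gamma V^TX_{T^c}$ satisfies
$$\|G_T\|_F^2\ge\frac{\eta d}{3m}=4\kappa d,\qquad\|G_T\|\le\gamma\sqrt{2n}\le\beta.\tag{4}$$
For each fixed $T$, the matrix $G_T$ is independent of $(x_v)_{v\in T}$.

**Step 2: edge noise.** Fix any $\pi,T,T',k$, and put $t=|T'|$. We have
$$y_v^{(k)}=G_kx_{\pi_k(v)}+\zeta_v^{(k)},\qquad G_k=\gamma\sum_{w\notin T}V_wx_{\pi_k(w)}^T.$$
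On the event $\|X\|^2\le2n$, each $G_k$ has norm at most $\beta$. Given $X$ and $V$, the $\zeta_v^{(k)}$ are independent and $C$-subgaussian, whether or not $\pi$ is correct. Define
$$\Lambda=\sum_{v\in T'}\langle G_1x_v,G_kx_{\pi_k(v)}\rangle.$$
The left side of (3) differs from $\Lambda$ by
$$\Xi=\sum_{v\in T'}\langle\zeta_v^{(1)},G_kx_{\pi_k(v)}\rangle+\sum_{v\in T'}\langle y_v^{(1)},\zeta_v^{(k)}\rangle.$$
By (F1), $\sum_{v\in T'}\|y_v^{(1)}\|^2\le Ctd$ except with probability $e^{-td}$. Apart from this exception, each sum in $\Xi$ is $Ctd$-subgaussian given its coefficients. Therefore
$$\mathbb P\big(|\Xi|>\kappa td/2,\ \|X\|^2\le2n\big)\le Ce^{-ctd}.\tag{5}$$

**Step 3: the truth is self-consistent.** Here $\Lambda=\sum_{v\in T'}\|G_Tx_v\|^2$. Condition on a value of $G_T$ satisfying (4). Put $\kappa'=\kappa/\beta^2$ and $B=(I-G_T^TG_T/\beta^2)^{1/2}$. Then $\|B\|\le1$ and $\|B\|_F^2\le(1-4\kappa')d$, so (F1) gives
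$$\mathbb Ee^{\kappa'\|Bx_v\|^2/2}\le e^{\kappa'(1-3\kappa')d/2}.$$
Because $\|x_v\|^2=d$, the event $\Lambda<2\kappa td$ is the event $\sum_{v\in T'}\|Bx_v\|^2>(1-2\kappa')td$. By Markov's inequality, its probability is at most $e^{-\kappa'^2td/2}$.

There are at most $m(2n)^j$ triples $(T,T',k)$ with $|T|=j$, and each has $t\ge j/(3m)$. Together with (5), this bounds the probability that the truth violates (3) by
$$o(1)+\sum_{j\ge1}C(2n)^je^{-cjd}=o(1).$$

**Step 4: no other alignment is self-consistent.** Fix a wrong $\pi$. Let $\mathcal D$ be the set of vertices moved by some $\pi_k$, and put $j=|\mathcal D|$. If $j\le\delta n$, take $T=\mathcal D$. Otherwise take any $T\subset\mathcal D$ of size $\lfloor\delta n\rfloor$.

Some $\pi_k$ moves at least $|T|/m$ vertices of $T$. The graph joining each moved vertex $v$ to $\pi_k(v)$ has maximum degree at most two, so it is 3-colorable. We can therefore choose $T'\subset T$ with $t=|T'|\ge|T|/(3m)$ and $\pi_k(T')\cap T'=\emptyset$. In both cases $t\ge cj$. For a fixed matrix $M$ with $\|M\|\le\beta^2$, conditioning on $(x_v)_{v\in T'}$ gives
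$$\mathbb P\Big(\sum_{v\in T'}x_v^TMx_{\pi_k(v)}>\kappa td/8\Big)\le e^{-ctd}.\tag{6}$$

- If $j\le\delta n$, then $\pi$ is correct outside $T$, and $\pi_k(T')\subset T$. So $G_1=G_k=G_T$ is independent of the vectors in (6), and we may take $M=G_T^TG_T$.
- If $j>\delta n$, apply (6) to a $\beta^2/2$-net of the ball $\{\|M\|\le\beta^2\}$, of size at most $5^{d^2}$. The supremum over the ball is at most twice the maximum over the net. Since $d=O(\sqrt n)$ and $t\ge cn$, the size of the net is $e^{o(td)}$. This covers $M=G_1^TG_k$, however it depends on the data.

In either case, $\mathbb P(\Lambda>\kappa td/4,\ \|X\|^2\le2n)\le e^{-cjd}$. By (5), the probability that $\pi$ satisfies (3) while $\|X\|^2\le2n$ is at most $Ce^{-cjd}$. At most $n^{mj}$ alignments have $|\mathcal D|=j$, and $\sum_{j\ge1}n^{mj}e^{-cjd}\to0$. ∎

### A.4 Proof of Theorems 1(ii) and 2(ii)

Both statements follow from the next result. Take $u_0=u$ for the first, and replace $\epsilon$ by $\epsilon/2$ for the second.

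**Proposition 1.** *If $(ms+u+(m-1)u_0)\rho\le(1-\epsilon)d$ and $u_0\ge2$, then every estimator has accuracy at most $C/\log u_0$.*

The proof controls the overlap of two posterior samples, as do arguments in [8], [9]. We do this with a subgaussian second moment bound in the manner of [16], [17]. Here the second moment can be exponentially large, and we need only bound its logarithm.

*Proof.* We may assume that $n$ is large. Let $\mathcal C=\mathcal S\cup\mathcal U$. The hypothesis reads
$$\gamma^2(m|\mathcal C|+|\mathcal P_k|)\le1-\epsilon,$$
and it implies $\gamma^2n\le1$. Adding $\lfloor\epsilon n/(2m)\rfloor$ new seeded vertices can only help an estimator, and it preserves the hypothesis with $\epsilon/2$ in place of $\epsilon$. After renaming $n$ and $\epsilon$, we may thus assume $|\mathcal C|\ge cn$.

We have $\gamma\sqrt d\le\sqrt\gamma\to0$. By (F2), the event
$$\mathcal G=\Big\{\gamma^2\big(m\|X_{\mathcal C}\|^2+\max_k\|X_{\mathcal P_k}\|^2\big)\le1-\epsilon/2\Big\}$$
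has probability at least $1-Ce^{-cn}$. Conditioning on $\mathcal G$ changes the accuracy by at most $Ce^{-cn}$, and it preserves the exchangeability of the vertices of $\mathcal C$. From now on, $\mathbb P$ and $\mathbb E$ refer to the conditioned model.

**Step 1: posterior overlap.** Let $A$ denote the $m$ correctly labeled graphs. Draw $X'$ from the posterior of $X$ given $A$, conditionally independently of $X$. Define
$$\Phi=\gamma^2\sum_k\|X_{\mathcal V_k}^TX'_{\mathcal V_k}\|_F^2=\gamma^2\sum_k\sum_{v,w\in\mathcal V_k}\langle x_v,x_w\rangle\langle x'_v,x'_w\rangle.$$
Let $\mathbb Q$ make all edges i.i.d. Bernoulli($p$). Let $L_X$ be the likelihood ratio of $A$ given $X$ against $\mathbb Q$, and let $L$ be its average over the prior. For fixed $X,X'$,
$$\mathbb E_{\mathbb Q}L_XL_{X'}=\prod_k\prod_{\{v,w\}\subset\mathcal V_k}\big(1+\gamma^2\langle x_v,x_w\rangle\langle x'_v,x'_w\rangle\big)\le e^{\Phi/2}.$$
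Write $[\cdot]_A$ for the average over two posterior samples, and $\mathbb E_\perp$ for the average over two independent prior samples. By Cauchy–Schwarz,
$$\big(\mathbb Ee^{\epsilon\Phi/8}\big)^2=\big(\mathbb E_{\mathbb Q}L\,[e^{\epsilon\Phi/8}]_A\big)^2\le\mathbb E_{\mathbb Q}L^2[e^{\epsilon\Phi/4}]_A\le\mathbb E_\perp e^{(1+\epsilon/2)\Phi/2}.$$

Fix $X\in\mathcal G$. Then $\Phi=\|BX'\|^2$ for a linear map $B$ whose adjoint is
$$(M_1,\dots,M_m)\mapsto\gamma\Big(X_{\mathcal C}\sum_kM_k,\ X_{\mathcal P_1}M_1,\dots,X_{\mathcal P_m}M_m\Big).$$
The definition of $\mathcal G$ gives $(1+\epsilon/2)\|B\|^2\le1-\epsilon^2/4$. Also $\|B\|_F^2=mn\gamma^2d^2\le mn$.

Removing the conditioning on $X'$ costs a factor of at most two and makes $X'$ $1$-subgaussian. So (F1) gives $\mathbb Ee^{\epsilon\Phi/8}\le e^{Cn}$. Put $c_{vw}=\mathbb E\big[\mathbb E(\langle x_v,x_w\rangle\mid A)^2\big]$. By Jensen's inequality,
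$$\gamma^2\sum_k\sum_{v,w\in\mathcal V_k}c_{vw}=\mathbb E\Phi\le Cn.\tag{7}$$

**Step 2: bounded information per vertex.** Let $\mathbb P_0$ be the law obtained from $\mathbb P$ by replacing every edge indicator touching $\mathcal U$, in every graph, with an independent Bernoulli($p$) variable. Reveal the other edges first, and then these edges one at a time.

Given the past, an edge $vw$ has probability $\mathbb E(P_{vw}\mid\text{past})$ under $\mathbb P$. We have
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(p))\le\frac{(a-p)^2}{p(1-p)}.$$
Since the past is a function of $A$, conditional Jensen bounds the contribution of this edge to the chain rule by $\gamma^2c_{vw}$. By exchangeability and (7), the two laws of $A$ satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\gamma^2\sum_{v\in\mathcal U}\sum_k\sum_{w\in\mathcal V_k\setminus\{v\}}c_{vw}\le\frac{u_0}{|\mathcal C|}\,\mathbb E\Phi\le Cu_0.$$
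Appending the independent labelings, and any randomness of the estimator, leaves this divergence unchanged.

**Step 3: counting correct matches.** Let $\mathcal N$ be the number of vertices of $\mathcal U$ that the estimator matches correctly from graph 1 to graph 2.

Under $\mathbb P_0$, permuting $\mathcal U$ in graph 2 alone preserves the law of $A$. Condition on the observed graphs, on $\sigma_1$, and on $\sigma_2$ outside $\mathcal U$. The restriction of $\sigma_2$ to $\mathcal U$ is then a uniform bijection onto the remaining labels. Hence $\mathbb E_0\binom{\mathcal N}{j}\le1/j!$ for every $j$, and
$$\mathbb E_0u_0^{\mathcal N}=\sum_j(u_0-1)^j\,\mathbb E_0\binom{\mathcal N}{j}\le e^{u_0}.$$
Apply the entropy inequality $\mathbb Eg\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^g$ with $g=\mathcal N\log u_0$. This gives $\mathbb E\mathcal N\le Cu_0/\log u_0$, as required. ∎
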